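# Initialization-Free Stationarity of Plug-and-Play Diffusion Models via Geometric Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-Play Diffusion Models (PnP-DM) sample image posteriors by alternating a likelihood step with a diffusion denoising step. Wu et al. bounded the average Fisher information over $K$ iterations by $4\,\mathsf{KL}_0/K$ plus a score error. The initial divergence $\mathsf{KL}_0$ can grow with the number of pixels, and it is infinite for a deterministic start when the target has a density. We remove this factor. If the same chain is stopped at a geometric time of mean $K$, its output satisfies the bound with $1-e^{-\mathsf{KL}_0}\le 1$ in place of $\mathsf{KL}_0$, for every prior, dimension and initialization. With exact scores the worst-case value is exactly $2\log(1+1/K)$, and the geometric law is the only independent stopping rule that attains it. The analysis also covers inexact likelihood steps and discretized denoisers. It yields initialization-free guarantees for the true posterior of linear and smooth nonlinear problems.

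## 1 Introduction

Computational imaging seeks an image $x\in\mathbb R^n$ from data $y=\mathcal A(x)+\text{noise}$. Given a prior $p$ and a negative log-likelihood $f=f(\cdot\,;y)$, the uncertainty about $x$ is described by the posterior $\pi^\star(dx)\propto e^{-f(x)}p(dx)$. Diffusion models supply expressive priors. Under cryptographic assumptions, however, sampling their posteriors in total variation is intractable in the worst case [12]. Guarantees for general priors therefore use local criteria such as the relative Fisher information

$$\mathsf{FI}(\mu\|\nu):=\int\|\nabla\log(\mu/\nu)\|^2\,d\mu .$$

Wu, Sun, Chen, Zhang, Yue and Bouman [1] proved such a guarantee for PnP-DM. They place the target in the first argument of $\mathsf{FI}$, so the learned score only has to be $L^2$-accurate under the target. To reach accuracy $\varepsilon$ above the score error, their bound needs order $\mathsf{KL}_0/\varepsilon$ iterations. Already for product measures, $\mathsf{KL}_0$ is proportional to $n$. Their theorem also assumes an exact likelihood step, which they list as a limitation.

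**Our contributions.** We keep the iteration of PnP-DM and change only when it stops.

- An expected $O(1/\varepsilon)$ iterations suffice from any initialization, with the same $L^2$ score error (Theorem 3.2). The result extends to inexact implementations of both steps.
- Geometric stopping is exactly minimax optimal. Every independent stopping rule with a hard budget of $K$ iterations must pay order $\mathsf{KL}_0/K$ (Theorem 3.3).
- For linear Gaussian problems, the score-matching error of the output against the true posterior, averaged over $y$, is at most the network's error on the prior plus a dimension-free $O(1/K)$ term (Theorem 4.1). Theorem 4.2 treats smooth nonlinear likelihoods.

## 2 Preliminaries

Throughout, $p$ is an arbitrary probability measure on $\mathbb R^n$, and $f:\mathbb R^n\to\mathbb R$ is measurable and bounded below. Let $\gamma_a$ be the density of $\mathcal N(0,aI)$. Write $\ell=e^{-f}$, $\ell_a=\ell*\gamma_a$ and $p_a=p*\gamma_a$.

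The *Split Gibbs Sampler* (SGS) [2] fixes a coupling parameter $\rho>0$. With $\eta:=\rho^2$, it targets

$$\pi(dx,dz)\propto p(dx)\,\gamma_\eta(z-x)\,\ell(z)\,dz,$$

whose marginals we call $\pi^X$ and $\pi^Z$. One iteration has two steps.

1. **Likelihood step:** draw $z$ from $\mathsf L_x(dz)\propto\ell(z)\gamma_\eta(z-x)\,dz$.
2. **Prior step:** draw $x'$ from $\mathsf Q_z(dx')\propto\gamma_\eta(z-x')\,p(dx')$.

Following [1, 13], an iteration of PnP-DM is interpolated by

$$dX_\tau=\begin{cases}\nabla\log\ell_{\eta-\tau}(X_\tau)\,d\tau+dB_\tau,&0<\tau<\eta,\\ s_{2\eta-\tau}(X_\tau)\,d\tau+dB_\tau,&\eta<\tau<2\eta,\end{cases}\tag{1}$$

where $B$ is a Brownian motion and $s_a\approx\nabla\log p_a$ is the learned score. Time is measured in noise variance here. Appendix A.4 converts to the EDM parametrization [3] used in [1].

Let $\nu_\tau$ be the law of $X_\tau$ when $X_0\sim\nu$. Let $\pi_\tau$ be that law when $X_0\sim\pi^X$ and the score is exact. Define

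$$\mathcal F_{\rm lik}(\nu):=\int_0^{\eta}\mathsf{FI}(\pi_\tau\|\nu_\tau)\,d\tau,\qquad \mathcal F_{\rm prior}(\nu):=\int_\eta^{2\eta}\mathsf{FI}(\pi_\tau\|\nu_\tau)\,d\tau,\qquad \mathcal F:=\mathcal F_{\rm lik}+\mathcal F_{\rm prior},$$

$$\epsilon_{\rm score}:=\int_\eta^{2\eta}\mathbb E_{\pi_\tau}\|s_{2\eta-\tau}-\nabla\log p_{2\eta-\tau}\|^2\,d\tau .$$

Let $\nu^{(k)}$ be the law of the $k$th iterate and put $\mathsf{KL}_0:=\mathsf{KL}(\pi^X\|\nu^{(0)})$. The main theorem of [1], in its weighted form (Proposition A.5 there), states that

$$\frac1K\sum_{k=0}^{K-1}\mathcal F(\nu^{(k)})\le\frac{4\,\mathsf{KL}_0}{K}+4\epsilon_{\rm score}.\tag{2}$$

**Existing guarantees for SGS.** Xu and Chi [4] prove asymptotic consistency and a total variation bound with a problem-dependent rate. Chu et al. [5] extend (2) to discrete diffusions and include discretization error, keeping the term of order $\mathsf{KL}_0/K$. Nguyen and Nguyen [6] give Wasserstein rates for a kinetic variant with strongly log-concave priors. Wang, Weare and Dinner [7] remove the splitting bias in linear Gaussian problems by a covariance correction, which we use in Section 4.1.

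**Other related work.** A parallel line of work bounds $\mathsf{FI}(\nu\|\pi)$, with the arguments in the other order [8, 9, 10, 11]. For example, Chewi and Wibisono [9] obtain the rate $O(\mathsf{KL}(\nu^{(0)}\|\pi)/(\eta K))$ for the proximal sampler on smooth targets. These analyses also charge for the initialization. Our results concern the order used in [1, 5].

The mechanism we use has classical roots. A geometrically stopped chain has a resolvent as its law, and resolvents are supersolutions. Bounds on the logarithmic gradient of positive supersolutions go back to Moser [14] and are closely tied to the Donsker–Varadhan formula [15]. The resolvent identity also drives local PageRank methods [16]. We are not aware of an earlier use of it to remove the initialization term from a Fisher information guarantee for sampling.

## 3 Method

We allow each step to be implemented by an arbitrary Markov kernel, and we measure its error under the stationary law only.

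### 3.1 Likelihood step: exact or Langevin

For an implementation $\hat{\mathsf L}$ of $\mathsf L$, set

$$\epsilon_{\rm lik}:=\mathbb E_{x\sim\pi^X}\mathsf{KL}(\mathsf L_x\|\hat{\mathsf L}_x).$$

For linear Gaussian problems the step can be sampled exactly. Otherwise [1] runs $J$ unadjusted Langevin steps of size $\zeta$ targeting $\mathsf L_x$, started at $x$. Appendix C proves the following bound.

**Proposition 3.1.** *Let $f\in C^2$ satisfy $\|\nabla^2f\|\le 1/(2\eta)$, and let $\zeta\le\eta$ and $J\zeta\ge2\eta$. Then, for a universal constant $C$,*

$$\epsilon_{\rm lik}\le C\Big[\big(n+\eta\,\mathbb E_{\pi^X}\|\nabla f\|^2\big)e^{-J\zeta/\eta}+n\zeta/\eta\Big].$$

### 3.2 Prior step: learned denoising

For an implementation $\hat{\mathsf Q}$ of $\mathsf Q$, set

$$\epsilon_{\rm prior}:=\mathbb E_{z\sim\pi^Z}\mathsf{KL}(\mathsf Q_z\|\hat{\mathsf Q}_z).$$

We call the second half of (1) the *learned SDE*. Whenever we use it, we assume that $s_a(x)$ is smooth on $(0,\eta]\times\mathbb R^n$ and that the SDE has a continuous solution on $[\eta,2\eta]$ from every starting point. No bound on the derivatives of $s$ is needed. For the learned SDE, $\epsilon_{\rm prior}\le\epsilon_{\rm score}/2$ by (5) below. For a discretized solver, $\epsilon_{\rm prior}$ includes the discretization error.

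### 3.3 The complete algorithm

> **Algorithm 1: PnP-DM with geometric stopping.** Input: an initial image $x$ and an integer $K\ge1$.
> 1. With probability $1/(K+1)$, return $x$.
> 2. Otherwise draw $z\sim\hat{\mathsf L}_x$, replace $x$ by a draw from $\hat{\mathsf Q}_z$, and go to 1.

The number $N$ of iterations satisfies $\mathbb P(N\ge k)=(K/(K+1))^k$, so $\mathbb EN=K$. We write $\bar\nu$ for the law of the output.

The initial law $\nu^{(0)}$ is arbitrary, so any warm-up may come first. In particular, the annealing schedule $\rho_k=\max(\alpha^k\rho_0,\rho_{\min})$ of [1] is covered: take $\rho=\rho_{\min}$ and start Algorithm 1 when this floor is reached.

### 3.4 Theoretical guarantees

**Theorem 3.2.** *Let $\nu^{(0)}$ be any probability measure, and set*

$$\lambda:=\log\Big(1+\frac{1-e^{-\mathsf{KL}_0}}{K}\Big)\le\frac{\min(1,\mathsf{KL}_0)}{K}.$$

*(a) With the exact likelihood step and the learned SDE,*

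$$\mathcal F(\bar\nu)\le\Big(\sqrt{\epsilon_{\rm score}}+\sqrt{\epsilon_{\rm score}+2\lambda}\Big)^2\le\frac{4\min(1,\mathsf{KL}_0)}{K}+4\epsilon_{\rm score}.\tag{3}$$

*(b) With any $\hat{\mathsf L}$, and the learned SDE started at time $\eta$ from $\bar\nu\hat{\mathsf L}$,*

$$\mathcal F_{\rm prior}(\bar\nu)\le4(\lambda+\epsilon_{\rm lik}+\epsilon_{\rm score}).$$

*(c) With the exact likelihood step and any $\hat{\mathsf Q}$,*

$$\mathcal F_{\rm lik}(\bar\nu)\le2(\lambda+\epsilon_{\rm prior}).$$

*(d) With any $\hat{\mathsf L}$ and $\hat{\mathsf Q}$ of finite error, suppose $\bar\nu$ is not singular to $\pi^X$. Let $e^u$ be the density of its absolutely continuous part with respect to $\pi^X$. Draw $(x,z)\sim\pi$ and $x'\sim\mathsf Q_z$. Then*

$$\mathbb E\min\big\{|u(x)-u(x')|^2,\,|u(x)-u(x')|\big\}\le\frac{11}{K}+22(\epsilon_{\rm lik}+\epsilon_{\rm prior}).$$

The proof is in Appendix A.2. Part (d) is a finite-difference form of the bound, for fully discrete implementations that have no interpolating diffusion of the form (1).

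The idea is as follows. Up to the score error, $\mathcal F(\nu)$ is controlled by the decrease of $\mathsf{KL}(\pi^X\|\nu)$ over one iteration. The proof of (2) sums these decreases and pays their total. For the kernel $\hat P=\hat{\mathsf L}\hat{\mathsf Q}$, geometric stopping instead gives the inequality of measures $\bar\nu\hat P\le(1+1/K)\bar\nu$. One more iteration can therefore raise the log-density by at most $1/K$ at any point, however far $\bar\nu$ is from the target.

Bound (3) differs from (2) in two ways. It concerns the law of the output rather than an average over iterates, and $K$ is an expected count. The next theorem shows that both changes are necessary.

Let $N$ be a random number of iterations, independent of the chain. For $D\in(0,\infty]$, let $\mathcal R_D(N)$ be the supremum of $\mathcal F(\mathrm{Law}(x^{(N)}))$ over all problems with exact steps and $\mathsf{KL}_0\le D$.

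**Theorem 3.3.** *Fix $\eta>0$ and an integer $K\ge1$.*

*(a) If $\mathbb EN\le K$, then $\mathcal R_\infty(N)\ge2\log(1+1/K)$. Equality holds if and only if $N$ has the law in Algorithm 1.*

*(b) If $\mathbb EN\le K$, then $\mathcal R_D(N)\ge(1-e^{-D})/(2K)$.*

*(c) If $N\le K$ almost surely, then $\mathcal R_D(N)\ge2D/(K+1)$. Over the same problems, the supremum of the left side of (2) is at least $2D/K$.*

With exact scores, the first bound in (3) is thus within a factor of four of optimal for every $D$, and exactly optimal for $D=\infty$. Appendix A.4 shows that its score term is optimal within a factor of two.

## 4 Guarantees for the true posterior

Like (2), Theorem 3.2 refers to the split target $\pi^X$. We now compare the output with $\pi^\star$ through

$$\mathcal D_\eta(\pi^\star\|\nu):=\frac1\eta\int_0^\eta\mathsf{FI}(\pi^\star*\gamma_a\,\|\,\nu*\gamma_a)\,da .$$

This is the score-matching error of $\nu$ as a model of the posterior, averaged over noise variances up to $\eta$. Proofs are in Appendix B.

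### 4.1 Linear problems

Let $x\sim p$ and $y\mid x\sim\mathcal N(Ax,\Sigma)$, and put $H=A^\top\Sigma^{-1}A$. For $\eta\|H\|<1$, we follow [7] and run the exact likelihood step with noise covariance $\Sigma'=\Sigma-\eta AA^\top\succ0$.

**Theorem 4.1.** *For every prior and every initialization, which may depend on $y$, Algorithm 1 with the learned SDE satisfies*

$$\mathbb E_y\,\mathcal D_\eta(\pi^\star\|\bar\nu)\le\frac{2}{\eta K}+\frac1\eta\int_0^\eta\mathbb E_{p_a}\|s_a-\nabla\log p_a\|^2\,da.\tag{4}$$

*For any other denoiser $\hat{\mathsf Q}$ that does not depend on $y$, the bound holds with last term $\frac2\eta\,\mathbb E_{z\sim p_\eta}\mathsf{KL}(\mathsf Q_z\|\hat{\mathsf Q}_z)$.*

With $\eta=1/(2\|H\|)$, the first term is $4\|H\|/K$. The last term in (4) is the network's excess score-matching loss on the prior, so no separate assumption about its accuracy under the posterior is needed.

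### 4.2 Nonlinear problems

Suppose $\nabla f$ is $M$-Lipschitz. Put $m=n+1+\log K$, $\eta=1/(4Mm)$ and $\eta'=\eta/(1-M\eta)$, and define

$$g(x,z):=f(x)-f(z)-\langle\nabla f(z),x-z\rangle+\tfrac M2\|x-z\|^2\in\big[0,\,M\|x-z\|^2\big].$$

Let $\mathsf Q'$ and $\hat{\mathsf Q}'$ be the exact and implemented denoising kernels at variance $\eta'$. Replace the iteration in Algorithm 1 by the following one.

1. Draw $z\sim\mathcal N(x,\eta I)$ and set $\tilde z=z-\eta'\nabla f(z)$.
2. Draw $x'\sim\hat{\mathsf Q}'_{\tilde z}$ and accept it with probability $e^{-\min(g(x',z),1)}$. Repeat this step until acceptance.

This is a proximal sampler [18] with a linearized proposal and approximate rejection. Related constructions appear in [19, 20, 21]. From any start, the full run uses in expectation $K$ gradients of $f$ and at most $eK$ denoising calls.

**Theorem 4.2.** *Let $\epsilon(z)=\mathsf{KL}(\mathsf Q'_{\tilde z}\|\hat{\mathsf Q}'_{\tilde z})$ and $\epsilon_{\rm rms}^2=\mathbb E_{z\sim\pi^\star*\gamma_\eta}\,\epsilon(z)^2$. For every prior and every initialization,*

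$$\mathcal D_\eta(\pi^\star\|\bar\nu)\le\frac{16M(n+1+\log K)}{K}+\frac{6\,\epsilon_{\rm rms}}{\eta}.$$

For the learned SDE, $\epsilon(z)$ is at most $\eta'/2$ times the time-averaged mean squared score error along the exact denoising path from $\tilde z$. The factor $1/\eta$ therefore does not amplify that error.

## 5 Conclusion

Stopping PnP-DM at a geometric time removes the initial divergence from its stationarity guarantee, and no other independent stopping rule does as well in the worst case. The guarantee tolerates errors in both steps and extends to the true posterior.

**Limitations.** As in [1], the criterion is local. It says that the output has the right shape where the target has mass. It does not certify the weights of separated modes, or bound the mass that the output places elsewhere. From a distant start, only a small fraction of runs may reach the bulk of the target. When both steps are discretized, we obtain only the finite-difference bound of Theorem 3.2(d). The error $\epsilon_{\rm prior}$ can be infinite, for example for a deterministic solver. Finally, Theorem 3.3 compares stopping rules for this chain and is not a lower bound for all algorithms.

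## A Theory

### A.1 The interpolation

Let $0\le a'<a\le\eta$, with $p_0=p$ and $\ell_0=\ell$. The first half of (1) moves from noise level $a'$ to level $a$, and the second half with the exact score moves from $a$ to $a'$. Their transition kernels are, respectively,

$$\frac{\gamma_{a-a'}(x-x')\,\ell_{\eta-a}(x)}{\ell_{\eta-a'}(x')}\,dx\qquad\text{and}\qquad\frac{\gamma_{a-a'}(x-x')\,p_{a'}(dx')}{p_a(x)} .$$

For $a'=0$ and $a=\eta$ these are $\mathsf L$ and $\mathsf Q$. It follows that $\pi_\tau=p_a\ell_{\eta-a}/Z$, where $a=\min(\tau,2\eta-\tau)$ and $Z=\int\ell_\eta\,dp$.

Let $b_\tau$ be the exact drift and $b_\tau+e_\tau$ the drift in (1), so that $e_\tau=0$ on the first half. We use three facts.

- On each open half, $\pi_\tau$ and $\nu_\tau$ are smooth positive solutions of their Fokker–Planck equations. This follows from interior parabolic regularity and the strong maximum principle, since the drifts are smooth.
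- $\mathbb E_{\pi_\tau}\|b_\tau\|$ is locally bounded on each open half. Indeed, $\|\nabla\ell_a\|\le\|\ell\|_\infty\sqrt{n/a}$ and $\int\|\nabla p_a\|\le\sqrt{n/a}$.
- For $\tau<\tau'$ in the same closed half, the exact and learned transition kernels satisfy

$$\mathbb E_{x\sim\pi_\tau}\mathsf{KL}\big(P_{\tau,\tau'}(x,\cdot)\,\|\,\hat P_{\tau,\tau'}(x,\cdot)\big)\le\frac12\int_\tau^{\tau'}\mathbb E_{\pi_t}\|e_t\|^2\,dt.\tag{5}$$

On the first half, the two kernels in (5) coincide. On the second, apply Girsanov's theorem to the processes stopped on leaving a ball, up to a time below $2\eta$. Then remove both restrictions using lower semicontinuity of $\mathsf{KL}$.

### A.2 Proof of Theorem 3.2

The divergence $\mathsf{KL}(\pi^X\|\bar\nu)$ may be infinite, so we replace the logarithm by a bounded function. For $\theta\in(0,1)$ and $h\ge0$, let

$$\Phi(h):=\log\frac{h+\theta}{1+\theta h},\qquad w(h):=-h^2\Phi''(h)=\Big(\frac h{h+\theta}\Big)^2-\Big(\frac{\theta h}{1+\theta h}\Big)^2 .$$

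The function $\Phi$ is bounded, increasing and concave. Both $h\Phi'(h)$ and $w(h)$ lie in $[0,1]$. As $\theta\downarrow0$, we have $\Phi(h)\to\log h$, and $w(h)\uparrow1$ for $h>0$.

Below, $d\nu/d\mu$ means the density of the absolutely continuous part of $\nu$. Define

$$S(\mu,\nu):=\int\Phi(d\nu/d\mu)\,d\mu .$$

We first prove three lemmas.

**Lemma A.1 (one more iteration changes little).** *Let $\hat P$ be any Markov kernel, and let $\bar\nu$ be the law of its chain stopped as in Algorithm 1. Then*

$$\limsup_{\theta\downarrow0}\,\big[S(\pi^X,\bar\nu\hat P)-S(\pi^X,\bar\nu)\big]\le\lambda .$$

*Proof.* Conditioning on whether $N=0$ gives $(K+1)\bar\nu=\nu^{(0)}+K\bar\nu\hat P$. Let $h_0,h,h'$ be the densities of $\nu^{(0)},\bar\nu,\bar\nu\hat P$ with respect to $\pi^X$. Then

$$h'=h+(h-h_0)/K\le(1+1/K)\,h.\tag{6}$$

Put $r=h_0/h$ where $h>0$. Where $h=0$ we have $h_0=h'=0$, and we put $r=1$.

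Since $h\Phi'(h)\le1$, (6) gives $\Phi(h')-\Phi(h)\le\log(1+1/K)$. This difference tends pointwise to $\log(1+(1-r)/K)$, which may equal $-\infty$. By the reverse Fatou lemma and Jensen's inequality, the limit superior is at most $\log(1+(1-\mathbb E_{\pi^X}r)/K)$.

Finally, $\mathbb E_{\pi^X}h\le1$. Cauchy–Schwarz and Jensen's inequality therefore give

$$\mathbb E_{\pi^X}r\ge\big(\mathbb E_{\pi^X}\sqrt{rh}\big)^2=\big(\mathbb E_{\pi^X}\sqrt{h_0}\big)^2\ge e^{-\mathsf{KL}_0}.\qquad\blacksquare$$

**Lemma A.2 (data processing with error).** *For probability measures $\mu,\nu$ and Markov kernels $P,\hat P$,*

$$S(\mu P,\nu\hat P)\ge S(\mu,\nu)-\mathbb E_{x\sim\mu}\mathsf{KL}(P_x\|\hat P_x).$$

*Proof.* Call the last term $\epsilon$ and assume it is finite. Draw $(x,x')\sim\mu\otimes P$, and let $t=d(\mu\otimes\hat P)/d(\mu\otimes P)$. Then $t>0$ almost surely, $\mathbb E[t\mid x]\le1$ and $\mathbb E\log t=-\epsilon$.

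Let $h=d\nu/d\mu$ and $h'=d(\nu\hat P)/d(\mu P)$. Since $\nu\otimes\hat P\ge h(x)\,t\cdot(\mu\otimes P)$, taking second marginals gives

$$h'(x')\ge\mathbb E[h(x)t\mid x'].\tag{7}$$

Because $\Phi$ is increasing and concave, $S(\mu P,\nu\hat P)\ge\mathbb E\,\Phi(h(x)t)$.

The function $t\mapsto\Phi(ht)-\log t$ has second derivative $(1-w(ht))/t^2\ge0$. Its tangent at $t=1$ gives

$$\Phi(ht)\ge\Phi(h)+\log t+\big(1-h\Phi'(h)\big)(1-t).$$

The last term has nonnegative conditional mean given $x$. Taking expectations proves the lemma. ∎

**Lemma A.3 (dissipation).** *Let $[\alpha,\beta]$ be either half of (1), started from any law $\nu_\alpha$. Set $h=\nu_\tau/\pi_\tau$ and*

$$F^\theta:=\int_\alpha^\beta\mathbb E_{\pi_\tau}\big[w(h)\|\nabla\log h\|^2\big]d\tau,\qquad\epsilon:=\int_\alpha^\beta\mathbb E_{\pi_\tau}\|e_\tau\|^2d\tau .$$

*If $\epsilon<\infty$, then $F^\theta<\infty$ and*

$$\tfrac12F^\theta-\sqrt{\epsilon F^\theta}\le S(\pi_\beta,\nu_\beta)-S(\pi_\alpha,\nu_\alpha).$$

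This is a truncated form of the computation in [1, Lemma A.4]; see also [17].

*Proof.* On the open interval,

$$\partial_\tau\pi_\tau=\tfrac12\Delta\pi_\tau-\operatorname{div}(b\pi_\tau),\qquad\partial_\tau\nu_\tau=\tfrac12\Delta\nu_\tau-\operatorname{div}((b+e)\nu_\tau).$$

Substitute these into $\partial_\tau(\Phi(h)\pi_\tau)=\Phi'(h)\,\partial_\tau\nu_\tau+(\Phi(h)-h\Phi'(h))\,\partial_\tau\pi_\tau$. The product rule gives

$$\begin{aligned}\partial_\tau(\Phi(h)\pi_\tau)={}&\tfrac12\Delta(\Phi(h)\pi_\tau)-\operatorname{div}\big[(\Phi(h)b+h\Phi'(h)e)\pi_\tau\big]\\&+w(h)\big(\tfrac12\|\nabla\log h\|^2-\langle e,\nabla\log h\rangle\big)\pi_\tau .\end{aligned}\tag{8}$$

Fix $[\alpha',\beta']\subset(\alpha,\beta)$. Choose smooth compactly supported cutoffs $0\le\chi_R\uparrow1$ whose first and second derivatives are uniformly $O(1/R)$. Multiply (8) by $\chi_R$ and integrate over $[\alpha',\beta']\times\mathbb R^n$.

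After integration by parts, the first line on the right contributes $O(1/R)$. This uses that $\Phi$ and $h\Phi'$ are bounded and that $b,e$ are integrable against $\pi_\tau\,d\tau$.

Let $F_R$ be the integral defining $F^\theta$, restricted to $[\alpha',\beta']$ and weighted by $\chi_R$. By Cauchy–Schwarz and $\chi_Rw\le1$,

$$\tfrac12F_R-\sqrt{\epsilon F_R}\le\Big[\int\chi_R\Phi(h)\,d\pi_\tau\Big]_{\alpha'}^{\beta'}+O(1/R).$$

The right side is bounded, so $F_R$ is bounded. Letting $R\to\infty$ proves the claim on $[\alpha',\beta']$.

By Lemma A.2 and (5), as $\alpha'\downarrow\alpha$ and $\beta'\uparrow\beta$,

$$S(\pi_{\alpha'},\nu_{\alpha'})\ge S(\pi_\alpha,\nu_\alpha)-o(1),\qquad S(\pi_{\beta'},\nu_{\beta'})\le S(\pi_\beta,\nu_\beta)+o(1).$$

Since $S$ is bounded, monotone convergence completes the proof. ∎

*Proof of Theorem 3.2.* We may assume that the errors in each bound are finite. Let $\hat P=\hat{\mathsf L}\hat{\mathsf Q}$, and define

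$$I_1=S(\pi^Z,\bar\nu\hat{\mathsf L})-S(\pi^X,\bar\nu),\qquad I_2=S(\pi^X,\bar\nu\hat P)-S(\pi^Z,\bar\nu\hat{\mathsf L}).$$

Lemma A.1 gives $\limsup_{\theta\downarrow0}(I_1+I_2)\le\lambda$. Let $F_1^\theta$ and $F_2^\theta$ be the quantities of Lemma A.3 on the two halves. As $\theta\downarrow0$, they increase to $\mathcal F_{\rm lik}(\bar\nu)$ and $\mathcal F_{\rm prior}(\bar\nu)$.

(a) Put $F=F_1^\theta+F_2^\theta$. Adding Lemma A.3 over both halves gives $\frac12F-\sqrt{\epsilon_{\rm score}F}\le I_1+I_2$. Equivalently,

$$\big(\sqrt F-\sqrt{\epsilon_{\rm score}}\big)^2\le\epsilon_{\rm score}+2(I_1+I_2).$$

Letting $\theta\downarrow0$ gives the first inequality in (3). The second follows from $(a+b)^2\le2a^2+2b^2$.

(b) Lemma A.2 gives $I_1\ge-\epsilon_{\rm lik}$, so $\limsup I_2\le\lambda+\epsilon_{\rm lik}$. Apply Lemma A.3 to the second half and argue as in (a).

(c) Lemma A.2 gives $I_2\ge-\epsilon_{\rm prior}$. Lemma A.3 with $e=0$ gives $F_1^\theta\le2I_1$. Let $\theta\downarrow0$.

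(d) Use the notation of the proof of Lemma A.2 with $\mu=\pi^X$, $\nu=\bar\nu$ and $P=\mathsf{LQ}$. The chain rule for $\mathsf{KL}$ gives $\epsilon\le\epsilon_{\rm lik}+\epsilon_{\rm prior}$. The law of $(x,x')$ is symmetric and equivalent to $\pi^X\otimes\pi^X$. By (6) and (7),

$$\mathbb E[h(x)t\mid x']\le(1+1/K)\,h(x').$$

The left side is positive because $\bar\nu$ is not singular to $\pi^X$. Hence $h>0$ almost surely, and $R:=t\,h(x)/h(x')$ has mean at most $1+1/K$.

The variable $u(x)-u(x')=\log R-\log t$ is symmetric and bounded above by the integrable variable $R+|\log t|$. It is therefore integrable with mean zero. With $\psi(v)=e^v-1-v$, we get

$$\mathbb E\psi(\log R)\le1/K+\epsilon,\qquad\mathbb E\psi(\log t)\le\epsilon .$$

The function $\omega(v)=\min(v^2,|v|)$ satisfies $\omega\le\mathrm e\,\psi$ and $\omega(v-v')\le4\omega(v)+4\omega(v')$. Thus $\mathbb E\,\omega(u(x)-u(x'))\le4\mathrm e\,(1/K+2\epsilon)$, and $4\mathrm e<11$. ∎

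### A.3 Proof of Theorem 3.3

Fix $D<\infty$, and put $c=e^{-D}$ and $T_k=c+(1-c)\,\mathbb P(N\ge k)$. We first show that

$$\mathcal R_D(N)\ge2\log(T_k/T_{k+1})\qquad\text{for every }k\ge0.\tag{9}$$

Take $n=1$, $f=0$ and $p=\pi^X=\mathcal N(0,\sigma^2)$. One iteration maps $\mathcal N(\mu,\sigma^2)$ to $\mathcal N(q\mu,\sigma^2)$, where $q=\sigma^2/(\sigma^2+\eta)$. Start from

$$\nu^{(0)}=c\,p+(1-c)\,\mathcal N(\sigma q^{-k-1/2},\sigma^2).$$

Since $\nu^{(0)}\ge cp$, we have $\mathsf{KL}_0\le D$. With $\xi=x/\sigma$ and $\mu_j=q^{\,j-k-1/2}$, the output has density

$$h=c+(1-c)\sum_{j\ge0}\mathbb P(N=j)\,e^{\mu_j\xi-\mu_j^2/2}$$

with respect to $p$. Its density $h'$ after one more iteration is the same expression with $\mu_{j+1}$ in place of $\mu_j$.

Along the interpolation, $\nu_\tau$ is a mixture of translates of the Gaussian $\pi_\tau$ by bounded amounts. So $\log(\nu_\tau/\pi_\tau)$ has bounded gradient and linear growth, and (8) can be integrated with $\Phi=\log$, $w=1$ and $e=0$. This gives

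$$\mathcal F=2\,\mathbb E_{\xi\sim\mathcal N(0,1)}[\log h'-\log h].$$

Let $\sigma\to0$. Then $\mu_j\to\infty$ for $j\le k$, and $\mu_j\to0$ uniformly for $j>k$. Hence $h\to T_{k+1}$ and $h'\to T_k$ pointwise in $\xi$. Both densities lie in $[c,e^{\xi^2/2}]$, so dominated convergence proves (9).

(a) Suppose $\mathcal R_\infty(N)\le2\log(1+1/K)$. By (9) and $T_0=1$, we have $T_k\ge(K/(K+1))^k$. Letting $c\downarrow0$ gives $\mathbb P(N\ge k)\ge(K/(K+1))^k$. Summed over $k\ge1$, the left sides give $\mathbb EN\le K$ and the right sides give $K$. So equality holds for every $k$, and $N$ is geometric. For this law, (9) with $c\downarrow0$ and Theorem 3.2(a) show that $\mathcal R_\infty(N)=2\log(1+1/K)$.

(b) Markov's inequality gives $T_{2K}\le1-(1-c)/2$. Summing (9) over $k<2K$ yields $2K\,\mathcal R_D(N)\ge-2\log T_{2K}\ge1-c$.

(c) Here $T_{K+1}=c$, so summing (9) over $k\le K$ gives $(K+1)\mathcal R_D(N)\ge2D$. The construction with $N\equiv0$ and $k=0$ has $\mathcal F(\nu^{(0)})\to2D$, which proves the statement about (2).

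The case $D=\infty$ of (b) and (c) follows by letting $D\to\infty$. ∎

### A.4 Discussion

**Relation to the EDM form.** In [1], the likelihood step uses time $\tau/\rho^2$. The prior step uses a noise level $\sigma(t)$, scales space by $s(t)$, and has squared diffusion coefficient $v(t)^2=s(t)^2\,\frac{d}{dt}\sigma(t)^2$. Scaling space by $s(t)$ divides both the Fisher information and the squared score error by $s(t)^2$. So our $\epsilon_{\rm score}$ is theirs, and $\mathcal F$ is their one-iteration integral with weights $\rho^2$ and $v^2$.

Let $\sigma(t^*)=\rho$ and $\delta=\inf_{[0,t^*]}v$. In their time variable, (3) implies

$$\frac1{t^*+1}\int_0^{t^*+1}\mathsf{FI}(\pi_\tau\|\bar\nu_\tau)\,d\tau\le\frac{4\min(1,\mathsf{KL}_0)/K+4\epsilon_{\rm score}}{(t^*+1)\min(\rho,\delta)^2}.$$

**The score term.** Take $f=0$, $p=\mathcal N(0,1)$ and $\nu^{(0)}=\mathcal N(\mu,1)$, and let $s_a$ be the score of $\mathcal N(\mu,1+a)$. Every iterate has law $\nu^{(0)}$. At noise level $a$, the Fisher information and the squared score error both equal $\mu^2/(1+a)^2$. Hence $\mathcal F_{\rm lik}=\mathcal F_{\rm prior}=\epsilon_{\rm score}$ for every $K$. The coefficient of $\epsilon_{\rm score}$ in (3) therefore cannot be below two, and the coefficient one in (4) is optimal.

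This example also explains why we quote the weighted form (2). For $\sigma(t)=\sqrt t$ and $s(t)=1$, the unweighted average equals $\epsilon_{\rm score}/\eta$. When $\eta<1/3$, this exceeds the score term $4\epsilon_{\rm score}/(1+\eta)$ printed in Theorem 3.1 of [1]. The $\delta^2$ in that term should read $\min(\rho,\delta)^2$. The weighted form is unaffected.

**Capping the run length.** Suppose $R_2:=\log\mathbb E_{\pi^X}[1/h_0]$ is finite. Stop at $\min(N,T)$, where $T\ge(K+1)(R_2+3\log K)$ is a positive integer. Write $\beta=K/(K+1)$. The new output law $\tilde\nu$ satisfies

$$\tilde\nu\hat P\le\tilde\nu/\beta+\beta^T\nu^{(T+1)},\qquad\tilde\nu\ge\nu^{(0)}/(K+1).$$

So $h'/h\le\beta^{-1}(1+K\beta^Th_{T+1}/h_0)$, where $h_{T+1}=d\nu^{(T+1)}/d\pi^X$. By $\log(1+v)\le\sqrt v$ and Cauchy–Schwarz, the increment in Lemma A.1 is at most $1/K+(K\beta^Te^{R_2})^{1/2}\le2/K$. Parts (a)–(c) of Theorem 3.2 then hold with $2/K$ in place of $\lambda$, and the expected number of iterations is still at most $K$.

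## B Proofs for the true posterior

When $f=0$, the first half of (1) is the heat flow. We use this case below with $\pi^\star$ in the role of the prior.

*Proof of Theorem 4.1.* The corrected likelihood is $\ell(z)=\mathcal N(y;Az,\Sigma')$. Hence $\ell_\eta(x)=\mathcal N(y;Ax,\Sigma)$ and $\pi^X=\pi^\star$.

Put $G=(I+\eta A^\top\Sigma'^{-1}A)^{-1}\preceq I$ and $v=\eta A^\top\Sigma'^{-1}y$. Then $\mathsf L_x=\mathcal N(G(x+v),\eta G)$. This kernel factors into two stages: draw $x_1\sim\mathcal N(x,\eta I)$, then draw $z\sim\mathcal N(G(x_1+v),\eta(G-G^2))$.

Apply Lemma A.3 to the first stage, which is a heat flow. Apply Lemma A.2 to the second stage, with no error, and then to the prior step. Combining these with Lemma A.1 and letting $\theta\downarrow0$ gives, for each $y$,

$$\frac\eta2\,\mathcal D_\eta(\pi^\star\|\bar\nu)\le\frac1K+\mathbb E_{z\sim\pi^Z}\mathsf{KL}(\mathsf Q_z\|\hat{\mathsf Q}_z).$$

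Now consider the model $x\sim p$, $z\sim\mathcal N(x,\eta I)$, $y\sim\mathcal N(Az,\Sigma')$. In it, $y$ has its true distribution and $\pi^Z$ is the law of $z$ given $y$. So $\mathbb E_y\pi^Z=p_\eta$, which proves the claim for a general denoiser. Bound (4) follows from (5) applied with $f=0$ and prior $p$. ∎

*Proof of Theorem 4.2.* The iteration is an instance of Algorithm 1 with prior $\pi^\star$, zero likelihood potential and an exact likelihood step. Completing the square shows that its exact and implemented prior steps are

$$\Pi_z\propto\alpha\,\mathsf Q'_{\tilde z},\qquad\hat\Pi_z\propto\bar\alpha\,\hat{\mathsf Q}'_{\tilde z},\qquad\text{where }\alpha=e^{-g(\cdot,z)},\quad\bar\alpha=\max(\alpha,e^{-1}).$$

By Theorem 3.2(c),

$$\eta\,\mathcal D_\eta(\pi^\star\|\bar\nu)\le\frac2K+2\,\mathbb E_{z\sim\pi^\star*\gamma_\eta}\mathsf{KL}(\Pi_z\|\hat\Pi_z).\tag{10}$$

Fix $z$. Let $q,\hat q$ be densities of $\mathsf Q'_{\tilde z},\hat{\mathsf Q}'_{\tilde z}$ with respect to a common measure, and put $c=\int\alpha q$ and $\hat c=\int\bar\alpha\hat q$. Using $\alpha\le\bar\alpha\le1$ and $c\log(\hat c/c)\le\hat c-c$,

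$$\begin{aligned}c\,\mathsf{KL}(\Pi_z\|\hat\Pi_z)&\le\int\alpha\Big(q\log\frac q{\hat q}-q+\hat q\Big)+\int(\bar\alpha-\alpha)\hat q\\&\le\epsilon(z)+e^{-1}\,\hat{\mathsf Q}'_{\tilde z}(g>1).\end{aligned}$$

The second line uses that the expression in parentheses is nonnegative.

Since $\int(\sqrt q-\sqrt{\hat q})^2\le\epsilon(z)$, we have $\hat{\mathsf Q}'_{\tilde z}(g>1)\le2\,\mathsf Q'_{\tilde z}(g>1)+2\epsilon(z)$. Also $\mathsf Q'_{\tilde z}/c=e^g\,\Pi_z$. Therefore

$$\mathsf{KL}(\Pi_z\|\hat\Pi_z)\le\mathbb E_{x\sim\Pi_z}\big[e^{g}\,(2\epsilon(z)+\mathbf 1_{g>1})\big].$$

Now average over $z$. Under the joint law, $z-x=\sqrt\eta\,\xi$ with $\xi\sim\mathcal N(0,I)$. Thus $mg\le\|\xi\|^2/4$ and $\mathbb Ee^{mg}\le2^{n/2}$. Since $m\ge\max(2,n)$,

$$(\mathbb Ee^{2g})^{1/2}\le\sqrt2,\qquad\mathbb E[e^g\mathbf 1_{g>1}]\le e^{-(m-1)}2^{n/2}\le1/K .$$

By Cauchy–Schwarz, $\mathbb E\,\mathsf{KL}(\Pi_z\|\hat\Pi_z)\le3\epsilon_{\rm rms}+1/K$. Substitute this into (10) and use $1/\eta=4Mm$. ∎

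## C The Langevin likelihood step

We use Theorem 1 of [22]. Suppose $m_0I\preceq\nabla^2V\preceq M_0I$ with $m_0>0$, and $\zeta\le2/(m_0+M_0)$. Then the law $\mu_j$ of the $j$th unadjusted Langevin iterate for $\mu\propto e^{-V}$ satisfies

$$W_2(\mu_j,\mu)\le(1-m_0\zeta)^jW_2(\mu_0,\mu)+1.65\,(M_0/m_0)\sqrt{\zeta n}.$$

We convert this to a $\mathsf{KL}$ bound by a shifted Girsanov argument, in the spirit of [23].

*Proof of Proposition 3.1.* Fix $x$ and let $V(z)=f(z)+\|z-x\|^2/(2\eta)$, so that $m_0=1/(2\eta)$ and $M_0=3/(2\eta)$. Put $d^2=\mathbb E_{\mathsf L_x}\|z-x\|^2$. Integration by parts and strong convexity give

$$n=\mathbb E_{\mathsf L_x}\langle z-x,\nabla V(z)\rangle\ge d^2/(2\eta)-\|\nabla f(x)\|\,d .$$

Hence $d^2\le4\eta n+4\eta^2\|\nabla f(x)\|^2$.

Reserve the last $\lceil\eta/\zeta\rceil$ steps, which have total duration $T\in[\eta,2\eta]$. Let $U$ be the iterate just before them. By the quoted theorem, $U$ can be coupled with $Z_0\sim\mathsf L_x$ so that

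$$\mathbb E\|U-Z_0\|^2\le C\big(d^2e^{-J\zeta/\eta}+n\zeta\big).$$

Let $Z_t$ be the stationary diffusion $dZ_t=-\nabla V(Z_t)\,dt+\sqrt2\,dB_t$, with $B$ independent of $(U,Z_0)$. Set

$$Y_t=Z_t+(1-t/T)(U-Z_0).$$

Then $Y_0=U$ and $Y_T\sim\mathsf L_x$. Write $\underline t=\zeta\lfloor t/\zeta\rfloor$. The drift of $Y$ differs from the interpolated Langevin drift $-\nabla V(Y_{\underline t})$ by at most

$$\frac3\eta\big(\|U-Z_0\|+\|Z_t-Z_{\underline t}\|\big).$$

Since $\mathbb E\|\nabla V(Z_t)\|^2=\mathbb E\,\Delta V(Z_t)\le3n/(2\eta)$ and $\zeta\le\eta$, we have $\mathbb E\|Z_t-Z_{\underline t}\|^2\le7n\zeta$.

By Girsanov's inequality and data processing, $\mathsf{KL}(\mathsf L_x\|\hat{\mathsf L}_x)$ is at most one quarter of the mean squared drift difference integrated over $[0,T]$. Thus

$$\mathsf{KL}(\mathsf L_x\|\hat{\mathsf L}_x)\le\frac C\eta\big(d^2e^{-J\zeta/\eta}+n\zeta\big).$$

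Insert the bound on $d^2$ and average over $x\sim\pi^X$. ∎
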